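\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{goal}{Goal}
\newcommand{\mic}{\mathrm{MIC}}
\newcommand{\micB}{\mathrm{MIC}^*_B}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\risk}{\mathcal{R}_n}

\title{Sharp Detection Boundaries for the\\ Population Maximal Information Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the population Maximal Information Coefficient, taken over grids of at most $B=\Theta(n^\alpha)$ cells, must be before some test can detect dependence from $n$ iid points. Nothing else is assumed about the distribution. For $0<\alpha<1/2$, the minimax error falls from $1$ to $0$ at the level $(1-2\alpha)B\log_2 n/(4n)$. For $1/2<\alpha<5/4$, at the level $tB^{2/3}n^{-5/6}$ with $t\ge2$ fixed, the upper and lower limits of the minimax error as $n\to\infty$ are both $\exp(-t^6/36+O(\log t))$. Explicit rank tests attain both bounds.
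\end{abstract}

\section{Introduction}

Reshef et al.~\cite{reshef11} proposed the Maximal Information Coefficient (MIC) as a way to detect associations of any shape. It searches over all grids with at most $B$ cells and reports the largest normalized mutual information. The usual budget is $B=n^\alpha$ for a sample of size $n$, with $\alpha=0.6$ as the default. Lazarsfeld and Johnson~\cite{lj21}, repairing an argument of~\cite{reshef16}, proved that for $\alpha<1/2$ the statistic is close to its population counterpart $\micB$, whatever the distribution.

That theorem does not say how weak an association can be detected. This question has been debated through simulations since MIC appeared~\cite{st14,reshef18}. We study it in minimax form: what is the smallest $\epsilon$ for which \emph{some} test separates all independent pairs from all pairs with $\micB\ge\epsilon$?

We find the answer, with its leading constant, for every $0<\alpha<5/4$ other than $\alpha=1/2$. For $\alpha<1/2$ there is a sharp threshold at
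\[
  \epsilon=\frac{B}{4n}\log_2\frac{n}{B^2}.
\]
This expression vanishes at $B=\sqrt n$, and a different mechanism takes over. For $1/2<\alpha<5/4$, the separation needed for total error $\delta$ is
\[
  \epsilon\sim\Big(36\ln\frac1\delta\Big)^{1/6}\,\frac{B^{2/3}}{n^{5/6}},
\]
where first $n\to\infty$ and then $\delta\to0$. The main statistic in this range is the lag-one minus the lag-two autocorrelation of a row indicator, read in $x$-order. Neither test maximizes over the grids that define MIC. Each evaluates polynomially many rank statistics, with thresholds depending on $\alpha$ and $\epsilon$. The same argument gives the exact limiting error in part of the range of the two-sample problem of Diakonikolas, Kane and Nikishkin~\cite{dkn15}.

Section~\ref{sec:prelims} sets up the problem, and Section~\ref{sec:earlier} explains what earlier work gives and what we borrow from it. Section~\ref{sec:new} states and proves the results.

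\section{Preliminaries}
\label{sec:prelims}

Let $P$ be the law of a pair $(X,Y)$ of real random variables, and let $D_n$ be an iid sample of size $n$. A $k\times\ell$ grid $G$ cuts the $y$-axis into $k$ intervals (rows) and the $x$-axis into $\ell$ intervals (columns), some of which may be empty. We write $P|_G$ for the induced table and $I(P|_G)$ for its mutual information in nats. Following~\cite{reshef16}, set
\[
  M_{k,\ell}=\sup_{G:\;k\times\ell}\frac{I(P|_G)}{\ln\min\{k,\ell\}},
  \qquad
  \micB(P)=\max_{k,\ell\ge2,\;k\ell\le B}M_{k,\ell}.
\]
The statistic $\mic(D_n)$ is the same quantity for the empirical law. The \emph{minimax error} is
\[
  \risk(B,\epsilon)=\inf_\phi\Big\{\sup_{P\text{ a product law}}\E_P\,\phi(D_n)
  +\sup_{\micB(P)\ge\epsilon}\E_P\,[1-\phi(D_n)]\Big\},
\]
where $\phi$ ranges over all randomized tests. We write $\Phi$ for the standard normal distribution function and $|U|$ for the length of an interval. The positive constants $c,C$ may change between lines.

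\paragraph*{Cell divergences}
Let $d(p,q)=p\ln(p/q)-p+q\ge0$. Then $I(P|_G)$ is the sum of $d(p,q)$ over the cells, where $p$ is the mass of a cell and $q$ is the product of its row and column masses. The function $d$ is convex and homogeneous, so splitting cells never decreases such a sum. With $\omega=1+\max\{0,\ln(p/q)\}$, we have
\begin{gather}
  (\sqrt p-\sqrt q)^2\le d(p,q)\le C\omega(\sqrt p-\sqrt q)^2\le C\omega|p-q|, \label{eq:d1}\\
  d(p,q)\le \frac{(p-q)^2}{q},\qquad
  d(p,q)\le C\,\frac{|p-q|^{4/3}}{q^{1/3}},\qquad
  p\ln^2\frac pq\le C\omega\, d(p,q). \label{eq:d2}
\end{gather}
The two bounds without a constant are standard. The others follow by setting $q=1$ and comparing both sides as $p\to0,1,\infty$.

\paragraph*{Ranks and witnesses}
Our tests use only ranks, with ties broken at random. If $F$ is the distribution function of $X$, replace $X$ by a uniform point of $[F(X-),F(X)]$, and do the same independently for $Y$. This preserves independence and the law of the ranks. It cannot decrease $\micB$, because the old coordinates are monotone functions of the new ones. \emph{In analyzing our tests we therefore assume that both marginals are uniform on $[0,1]$.}

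Each test is also run with the axes exchanged. So if $\micB(P)\ge\epsilon$, we may fix a \emph{witness}: a grid $G$ with $k\le\sqrt B$ rows, $\ell=\lfloor B/k\rfloor$ columns, and $I(P|_G)\ge(1-o(1))\,\epsilon\ln k$.

\paragraph*{Sample splitting}
Let $m=n/\ln n$ and $\nu=n-5m$. Each test takes from $D_n$ a \emph{main sample} of Poisson size with mean $\nu$, and a few side samples of fixed or Poisson size that use at most $4m$ points on average. If $D_n$ runs out, which has probability $o(1)$, the test accepts. We may thus treat these samples as independent, and those of Poisson size as Poisson processes.

\section{Limits of Earlier Approaches}
\label{sec:earlier}

\paragraph*{Estimating the characteristic matrix}
The theorem of~\cite{lj21} yields a test for separation $n^{-u}$, for some $u>0$, when $\alpha<1/2$. The statistic MIC itself has a floor that lies above our boundaries. Take any $n$ points with distinct coordinates, and let
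\begin{equation}
  \beta=\big\lfloor(\lfloor B/2\rfloor-1)/2\big\rfloor\sim B/4. \label{eq:beta}
\end{equation}
Put the $\beta$ highest points in one row, and give each of them its own column. The column now determines the row, so for $0<\alpha<1$,
\[
  \mic(D_n)\ge\frac\beta n\log_2\frac n\beta=(1-\alpha+o(1))\,\frac{B\log_2n}{4n}.
\]
Our boundary is lower by the factor $(1-2\alpha)/(1-\alpha)$ when $\alpha<1/2$, and by a power of $n$ when $1/2<\alpha<1$. At $\alpha=0.6$ it has order $n^{-13/30}$, while the floor has order $n^{-2/5}\log n$.

\paragraph*{Rates in related testing problems}
Heller et al.~\cite{heller16} proved consistency of tests that aggregate over grids. Minimax rates for independence testing are known under smoothness assumptions~\cite{bks21,kbw22}. For separation in mutual information they are known, up to logarithms, when the grid is given~\cite{sst25}.

The closest work is~\cite{dkn15}. For laws $p,q$ on $\mathbb R$, let $\|p-q\|_{\mathcal A_\ell}$ be the supremum of $\sum_U|p(U)-q(U)|$ over partitions into $\ell$ intervals. That paper shows that testing $p=q$ against $\|p-q\|_{\mathcal A_\ell}\ge\epsilon$ takes $\Theta(\ell^{4/5}\epsilon^{-6/5}+\ell^{1/2}\epsilon^{-2})$ samples. In our language it treats two known rows of equal mass in total variation, and its first term has the exponents of our second boundary. For $B$ arbitrary rectangles in the plane, \cite{dkl24} gives a two-sample test with $\widetilde O(B^{6/7})/\mathrm{poly}(\epsilon)$ samples. Neither paper determines a constant. Our problem differs in that the number, positions and masses of the rows are unknown, and in that mutual information replaces total variation.

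\paragraph*{Ideas that we borrow}
From~\cite{dkn15} we take the reduction to ordered data by Ramsey's theorem, the use of blocks that are invisible to two points, the formula for the mean of the lag-one statistic as a squared norm, and the cubic lower bound on that norm. Our first lower bound is a sparse-mixture calculation in the tradition of~\cite{ingster97,dj04}, and the matching test screens on one sample and confirms on another, as in~\cite{wr09}. We also use the collision statistic of~\cite{cdvv14}, and the second-moment argument behind small subgraph conditioning~\cite{janson95}.

\section{New Detection Bounds}
\label{sec:new}

\subsection{Overview of Argument}

\begin{goal}
\label{goal}
Given $B=\Theta(n^\alpha)$, construct dependent laws with $\micB\ge\epsilon$ that are as hard to detect as possible, together with a test that does essentially as well against every law with $\micB\ge\epsilon$ as any test does against these.
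\end{goal}

\subsubsection{Proof Sketch of Goal~\ref{goal}}

In both ranges the hardest laws have two rows and about $B/2$ columns.

For $\alpha<1/2$, such a grid can isolate $B/4$ short intervals on which one row is empty. These holes stay hidden as long as each contributes less than $\ln(n/B^2)$ to $nI$. For the converse, we pair adjacent columns of a witness. A pair is located by its middle line, so under independence only about $ne^{-u}$ locations show a log-likelihood ratio above $u$. A quadratic test on fresh data can find about $B$ true signals among these candidates once $B^2\gg ne^{-u}$.

For $\alpha>1/2$, the hardest columns are thinner than the spacing between data points. The evidence then comes from rare blocks of columns that receive three points. For the converse, we write the mean of our statistic as the squared norm of a function $h$. Mutual information forces $h$ to oscillate across columns, and a bound on its slope converts this oscillation into norm.

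The four bounds are as follows.

\begin{lemma}
\label{lem:four}
Let $B=\Theta(n^\alpha)$ and fix $t>0$.

If $0<\alpha<1/2$ and $\epsilon_n=tB\log_2n/n$, then:
\begin{enumerate}
\item for $4t<1-2\alpha$, every test has total error at least $1-o(1)$;
\item for $4t>1-2\alpha$, some rank test has total error $o(1)$.
\end{enumerate}

If $1/2<\alpha<5/4$ and $\epsilon_n=tB^{2/3}n^{-5/6}$, then with $\mu=\sqrt2\,t^3/3$:
\begin{enumerate}
\setcounter{enumi}{2}
\item every test has total error at least $2\Phi(-\mu/2)-o(1)$;
\item for $t\ge t_0$, some rank test has total error at most $t^Ce^{-\mu^2/8}+o(1)$.
\end{enumerate}
Here total error means the expression minimized in $\risk(B,\epsilon_n)$, and $t_0$ and $C$ are absolute constants.
\end{lemma}

\begin{theorem}
\label{thm:main}
Let $B=\Theta(n^\alpha)$ and fix $t>0$.
\begin{enumerate}
\item[(a)] If $0<\alpha<1/2$, then
\[
  \lim_{n\to\infty}\risk\Big(B,\;t\,\frac{B\log_2n}{n}\Big)=
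  \begin{cases}1&\text{if }t<(1-2\alpha)/4,\\ 0&\text{if }t>(1-2\alpha)/4.\end{cases}
\]
\item[(b)] If $1/2<\alpha<5/4$, then every limit point $R$ of the sequence $\risk(B,tB^{2/3}n^{-5/6})$ satisfies $R\ge2\Phi(-t^3/\sqrt{18})$. For $t\ge2$ it also satisfies, with an absolute constant $C$,
\[
  t^{-C}e^{-t^6/36}\le R\le t^{C}e^{-t^6/36}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 2 of Lemma~\ref{lem:four} give (a). For (b), use Parts 3 and 4, the identity $\mu^2/8=t^6/36$, and the bound $\Phi(-x)\ge ce^{-x^2/2}/x$ for $x\ge1$. Since $R\le1$, enlarging $C$ covers $2\le t\le t_0$.
\end{proof}

When the two rows are known and have equal mass, the factor $t^C$ is not needed. This gives an exact limit in the problem of~\cite{dkn15}.

\begin{corollary}
\label{cor:two}
Suppose that each of $n$ independent observations consists of a fair coin and a draw from $p$ or $q$, as the coin dictates. Let $\ell=\Theta(n^\alpha)$ with $7/8<\alpha<5/4$, and fix $t>0$. The minimax error for testing $p=q$ against $\|p-q\|_{\mathcal A_\ell}\ge t\ell^{2/3}n^{-5/6}$ converges to $2\Phi\big(-t^3/(96\sqrt2)\big)$.
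\end{corollary}

\subsection{Lemma~\ref{lem:four} Proof: Parts 1 and 2}

\subsubsection*{Hidden holes}

Suppose $4t<1-2\alpha$. Fix $\theta<1-2\alpha$ and $b\in(0,1)$ with $(1-b)\theta>4t$. Under $P_0$, let $X$ be uniform on $[0,1]$ and let $Y$ be an independent Bernoulli$(b)$ variable. Cut $[0,1]$ into $N=\lceil bn/((1-b)\theta\ln n)\rceil$ equal bins. For a set $S$ of $\beta$ bins, with $\beta$ as in \eqref{eq:beta}, obtain $P_S$ from $P_0$ by setting $Y=0$ on these bins.

A grid with two rows and $2\beta+1\le B/2$ columns isolates the bins of $S$. Since $d(0,q)=q$, its empty cells alone show that, for large $n$,
\[
  \micB(P_S)\ge\frac1{\ln2}\cdot\frac\beta N\cdot b\Big(1-\frac\beta N\Big)
  =\big((1-b)\theta+o(1)\big)\frac{B\log_2n}{4n}\ge\epsilon_n .
\]
Let $\mathcal L$ be the likelihood ratio of $D_n$ when $S$ is uniformly random, and let $S'$ be an independent copy of $S$. The hypergeometric variable $|S\cap S'|$ has exponential moments at most those of a Binomial$(\beta,\beta/N)$ variable. Hence
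\[
  \E_0\mathcal L^2=\E\Big(1+\frac{b\,|S\cap S'|}{(1-b)N}\Big)^n
  \le\E\,n^{\theta|S\cap S'|}\le\exp(\beta^2n^\theta/N)\to1 .
\]
So the total variation distance between the mixture and the null tends to $0$, which proves Part 1.

\subsubsection*{The screening test}

Now suppose $4t>1-2\alpha$. Fix $1-2\alpha<\theta_1<\theta_2<\theta_3<\min\{4t,1\}$, and put $\kappa=n^{1-\theta_1}$. The test uses the main sample and three side samples of Poisson size with mean $m$. It performs one \emph{trial} for each choice of the following:
\begin{itemize}
\item a split of the $y$-ranks of $D_n$ into five consecutive, possibly empty groups, which gives each point a \emph{label} in $\{1,\dots,5\}$;
\item a probability vector $b\in n^{-3}\mathbb Z^5$ under which the five group sizes have multinomial probability at least $n^{-5}$;
\item a label $j$, and a rate $\min\{2^i,m\}$ with $i\ge0$ an integer.
\end{itemize}
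There are $n^{O(1)}$ trials, and the test rejects if any of them does.

Within a trial, a \emph{stretch} is a possibly empty set of consecutive points of the main sample in $x$-order. If it has $N$ points with label frequencies $\hat p$, its \emph{score} is $N\,\KL(\hat p\,\|\,b)$. Thin the first side sample to the chosen rate. Its $x$-coordinates, called \emph{separators}, cut the axis into \emph{gaps}. A gap is \emph{selected} if its union with its neighboring gaps contains two adjacent stretches of total score at least $\theta_2\ln n$.

Suppose that the second side sample has $N$ points in a gap $W$, of which $N_j$ have label $j$. Set
\[
  \zeta_W=\Pr[\mathrm{Bin}(N,b_j)<N_j]-\Pr[\mathrm{Bin}(N,b_j)>N_j]\in[-1,1],
\]
where $N$ and $N_j$ are held fixed. Define $\zeta'_W$ in the same way from the third side sample. The trial rejects if
\begin{enumerate}
\item[(R1)] some stretch has score at least $\frac13\ln^{3/2}n$, or
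\item[(R2)] more than $\kappa$ gaps are selected, or
\item[(R3)] the sum of $\zeta_W\zeta'_W$ over the selected gaps is at least $\sqrt\kappa\,\ln n$.
\end{enumerate}

\subsubsection*{Bound on the error under independence}

Condition on all $x$-coordinates and on the splitting and thinning. In a fixed trial, the labels are distributed as iid draws from $b$ conditioned on their counts, an event of probability at least $n^{-5}$. It therefore suffices to show that, with iid labels, a trial rejects with probability smaller than every power of $1/n$.

By the method of types, a given stretch has score at least $x$ with probability at most $(n+1)^4e^{-x}$. A union bound handles (R1).

For (R2), let $\Lambda$ be the largest score among the stretches that start at a given position and extend in a given direction. We claim that
\begin{equation}
  \Pr[\Lambda\ge x]\le(\ln n)^Ce^{-x}\qquad(0\le x\le\ln n). \label{eq:max}
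\end{equation}
Scores above $7\ln n$ have total probability $O(n^{-2})$. So consider a stretch with $2^{a-1}<N\le2^a$ points and score in $[x,7\ln n]$. Round each $\sqrt{\hat p_y}$ up to a multiple $\sqrt{q_y}$ of $2^{-a/2}$, and let $p^*=q/\sum_yq_y$. By \eqref{eq:d1},
\[
  N\,\KL(\hat p\,\|\,p^*)\le N\sum_yd(\hat p_y,q_y)\le C
  \qquad\text{and}\qquad
  (\sqrt{\hat p_y}-\sqrt{b_y})^2\le14\cdot2^{-a}\ln n .
\]
The first bound shows that the product of $p^*_y/b_y$ over the labels of the stretch is at least $e^{x-C}$. The second confines $p^*$ to a fixed set of $O(\ln^{7/2}n)$ vectors, counting all values of $a$. For each vector, the product is a nonnegative supermartingale in $N$, so it reaches $e^{x-C}$ with probability at most $e^{C-x}$. This proves \eqref{eq:max}.

At a given position the left and right maxima are independent. By \eqref{eq:max}, their sum reaches $\theta_2\ln n$ with probability at most $n^{-\theta_2+o(1)}$. The expected number of selected gaps is therefore at most $n^{1-\theta_2+o(1)}=o(\kappa)$. Gaps whose indices agree modulo $3$ are selected independently, so a Chernoff bound gives (R2) probability $e^{-\Omega(\kappa)}$.

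Finally, given the main sample, the products $\zeta_W\zeta_W'$ are independent with mean zero. If (R2) fails, Hoeffding's inequality gives (R3) probability at most $e^{-(\ln n)^2/2}$.

\subsubsection*{Bound on the error under dependence}

Let $G$ be a witness. Moving its horizontal lines to multiples of $n^{-3}$ changes the table by at most $kn^{-3}$ in total variation, and hence changes the mutual information by $o(n^{-2})$. After this move,
\[
  nI(P|_G)\ge(t-o(1))\,B\ln n\cdot\log_2k .
\]
Group the rows into $\lceil k/3\rceil\le k/2$ bands of at most three adjacent rows, and keep the band that contributes most to $I(P|_G)$. Its rows, together with the regions above and below it, give five intervals $A_1,\dots,A_5$, some possibly empty. Let $b_y=|A_y|$. With probability at least $1-(n+1)^4n^{-5}$, the resulting labels and this vector $b$ occur among the trials. It is enough to analyze the rules for these labels and this $b$.

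For an interval $U$, define
\[
  D(U)=n\sum_{y}d\big(P(U\times A_y),\,|U|b_y\big).
\]
Group the columns into $\lceil\ell/2\rceil$ adjacent pairs, adding an empty column if needed. Since $(k/2)\lceil\ell/2\rceil\le(1+o(1))B/4$, the average over the pairs $(U,U')$ satisfies
\begin{equation}
  \operatorname{avg}\big(D(U)+D(U')\big)\ge(4t-o(1))\ln n\cdot\log_2k. \label{eq:avg}
\end{equation}

The score of the main points in $U$ is at least their log-likelihood ratio $\Lambda_U$, the sum of $\ln\big(P(U\times A_y)/(|U|b_y)\big)$ over their labels. This is a compound Poisson variable. Every ratio in it is at most $n^3$, so \eqref{eq:d2} gives
\begin{equation}
  \E\Lambda_U=(\nu/n)D(U),\qquad\Var\Lambda_U\le CD(U)\ln n. \label{eq:llr}
\end{equation}
If some interval has $D(U)>\ln^{3/2}n$, then (R1) holds with probability $1-o(1)$ by Chebyshev's inequality. We may therefore assume that
\begin{equation}
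  D(U)\le\ln^{3/2}n\quad\text{for every interval }U. \label{eq:reg}
\end{equation}

\textbf{Many similar pairs.}
By \eqref{eq:avg} and \eqref{eq:reg}, we have $k=n^{o(1)}$, and a fraction $\Omega(\ln^{-1/2}n)$ of the pairs have total $D$ at least $\theta_3\ln n+1$. This gives $Bn^{-o(1)}$ pairs. In each, let $U$ be the longer column and $U'$ the other. If $D(U)<1$, discard $U$, rename the other column $U$, and let $U'$ be empty. Now
\[
  D(U)\ge1,\qquad|U'|\le|U|,\qquad D(U)+D(U')\ge\theta_3\ln n.
\]
By \eqref{eq:d1}, some label $j$ satisfies
\[
  H(U):=n\Big(\sqrt{P(U\times A_j)}-\sqrt{|U|b_j}\Big)^2\ge c/\ln n .
\]
In particular $|U|\ge c/(n\ln n)$. By the pigeonhole principle, we can keep $Bn^{-o(1)}$ pairs that share the label $j$ and have $2^{-i-1}<|U|\le2^{-i}$ for the same $i$. Losing a further constant factor, we can make the concentric intervals $3U$ disjoint and contained in $[0,1]$. Consider the trial with these $i$ and $j$.

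\textbf{Gaps that keep the signal.}
Write $\lambda(U)=n|U|b_j$ and $\Delta(U)=nP(U\times A_j)-\lambda(U)$. Then $H\asymp\min\{|\Delta|,\Delta^2/\lambda\}$, and our columns have $|\Delta(U)|\ge c\sqrt{\lambda(U)/\ln n}$. By \eqref{eq:d1} and \eqref{eq:reg}, every interval $V$ with $|V|\le|U|/\ln^3n$ satisfies
\begin{equation}
  -\Delta(V)\le2\sqrt{\lambda(V)}\,\ln^{3/4}n=o(|\Delta(U)|). \label{eq:margin}
\end{equation}
Place a margin of length $|U|/\ln^3n$ at each end of $U$, outside $U$ if $\Delta(U)>0$ and inside $U$ otherwise. Call the pair \emph{lucky} if $3U$ contains exactly two separators, one in each margin, and $\Lambda_U+\Lambda_{U'}\ge\theta_2\ln n$.

For a lucky pair, let $W$ be the gap between the two separators. This gap and its neighbors cover $U\cup U'$, so $W$ is selected. By \eqref{eq:margin} and the placement of the margins, $|\Delta(W)|\ge|\Delta(U)|/2$. Also $\lambda(W)\le2\lambda(U)$, and hence $H(W)\ge c/\ln n$.

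The expected number of separators in $U$ lies between $c/\ln^2n$ and $1$, so the condition on separators has probability $n^{-o(1)}$. The condition on $\Lambda_U+\Lambda_{U'}$ is independent of it, and has probability at least $c$ by \eqref{eq:llr} and Cantelli's inequality. Different pairs are independent. So with probability $1-o(1)$ there are $Bn^{-o(1)}$ lucky pairs.

\textbf{Confirmation.}
Condition on the separators and the main sample. For every gap, $\E[\zeta_W\zeta'_W]=(\E\zeta_W)^2\ge0$, so other selected gaps cannot cancel the lucky ones.

Let $p=P(W\times A_j)/|W|$, and let $f$ and $f_0$ be the mass functions of $\mathrm{Bin}(N,p)$ and $\mathrm{Bin}(N,b_j)$. Then
\[
  \E[\zeta_W\mid N]=\sum_{x>x'}\big(f(x)f_0(x')-f(x')f_0(x)\big).
\]
The likelihood ratio $f/f_0$ is monotone, so every term has the sign of $p-b_j$. Keep only the terms with $x\ge z>x'$, where $z$ is the point at which this ratio crosses $1$. Their sum has absolute value equal to the total variation distance between $f$ and $f_0$. That distance is at least one minus the Hellinger affinity, and so is at least $1-\big(1-\frac12(\sqrt p-\sqrt{b_j})^2\big)^N$. Averaging over the Poisson variable $N$ gives
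\[
  |\E\zeta_W|\ge1-\exp\big(-H(W)/(2\ln n)\big),
\]
which is at least $c/\ln^2n$ for the gap of a lucky pair.

The sum in (R3) thus has conditional mean at least $Bn^{-o(1)}$. Since $\theta_1>1-2\alpha$, this exceeds $2\sqrt\kappa\ln n$ for large $n$. Either (R2) holds, or Hoeffding's inequality shows that (R3) holds with probability $1-o(1)$. All bounds are uniform in $P$, which proves Part 2. \qed

\subsection{Lemma~\ref{lem:four} Proof: Part 3}

\subsubsection*{Oscillating blocks}

Fix an integer $L\ge1$, and let $\sigma(v)=\operatorname{sign}\cos(2\pi Lv)$ on $[0,1]$. Put $Q=\lfloor(\lfloor B/2\rfloor-1)/(2L+2)\rfloor$, and note that $\epsilon_n\to0$ because $\alpha<5/4$. Choose $Q$ independent uniform points in an interval of length $1-\epsilon_n$. At each of them insert a \emph{block} of length $\epsilon_n/Q$, and let $X$ be uniform on the resulting unit interval. Outside the blocks, $Y$ is an independent fair sign. At relative position $v$ within a block, $Y=\sigma(v)$.

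The sign $Y$ is fair, and each block splits into $2L+1$ columns on which $Y$ is constant. A grid with two rows and at most $B/2$ columns therefore has mutual information $\epsilon_n\ln2$. So each of these laws has $\micB\ge\epsilon_n$. Under the null law, $X$ is uniform and $Y$ is an independent fair sign.

\subsubsection*{Reduction to words}

Let $y=(y_1,\dots,y_n)$ be the \emph{word} of signs in $x$-order. As in~\cite{dkn15}, it suffices to consider tests that see only this word. To see this, take any test $\phi$, which we may assume symmetric in the data points. Color each set $\{x_1<\dots<x_n\}\subset\mathbb N$ by the $2^n$ values $\phi((x_i,y_i)_{i\le n})$, rounded to multiples of $1/n$. Ramsey's theorem gives an infinite set whose $n$-element subsets all have the same color.

For each law above, cut $[0,1]$ into finitely many intervals of length at most $n^{-3}$ that refine its columns, and map these intervals increasingly into the infinite set. This preserves independence under the null and the bound on $\micB$ under the alternatives. Ties have probability at most $1/n$. On the new laws, the rejection probability of $\phi$ is thus within $2/n$ of that of a single test of the word.

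\subsubsection*{The law of the word}

The \emph{size} of a block is the number of sample points in it. Its mean is $\tau=n\epsilon_n/Q=\Theta(n^{-(2\alpha-1)/6})$. Let $T$ be the number of \emph{triples}, that is, blocks of size three. With probability $1-o(1)$:
\begin{itemize}
\item the number $N_0$ of points outside the blocks is $(1-o(1))n$;
\item $T=(1+o(1))Q\tau^3/6=(\lambda+o(1))\sqrt n$, where $\lambda=\frac83(L+1)^2t^3$;
\item there are $o(\sqrt n)$ blocks of size at least four, and all sizes are bounded by a constant depending on $\alpha$.
\end{itemize}
The first and third statements follow from Markov's inequality. The second follows from Chebyshev's inequality, since the events that different blocks have size at least three are negatively correlated. Revealing the sizes can only help a test, so we fix sizes with these three properties.

The nonempty blocks and the $N_0$ outside points now appear in a uniformly random order, and they produce independent subwords. A block of size one or two produces a uniform subword, because $\int\sigma=0$ and $\sigma(1-v)=\sigma(v)$.

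For a triple, let $F(v)=\int_0^v\sigma$, a triangle wave with $\int_0^1F^2=1/(48L^2)$. Integrating over the three ordered positions gives
\[
  \E y_1y_2=\E y_2y_3=3\int_0^1F^2,\qquad\E y_1y_3=-6\int_0^1F^2 .
\]
Also $\E y_1y_2y_3=\E(y_1+y_2+y_3)=0$. Relative to the uniform law, the subword of a triple therefore has density
\begin{equation}
  f=1+\sum_{i=1}^3a_iy_i+a\,(y_1y_2+y_2y_3-2y_1y_3),\qquad a=\frac1{16L^2},\quad\sum_ia_i=0. \label{eq:triple}
\end{equation}

Call a block \emph{large} if its size is at least three. For any $r$ large blocks,
\begin{equation}
  \Pr[\text{they start at prescribed positions of the word}]\le N_0^{-r}. \label{eq:pos}
\end{equation}
Indeed, given the order of everything else, there are at least $N_0^r$ equally likely ways to insert them, and these give distinct position vectors. For fixed $r$, it follows that the position vector is within $o(1)$ of uniform on $\{1,\dots,n\}^r$ in total variation.

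Let $\mathcal L$ be the likelihood ratio of the word, and set
\[
  \mu_L=\sqrt8\,a\lambda=(1+1/L)^2\mu .
\]

\subsubsection*{Limit of the second moment}

We have $\E_0\mathcal L^2=\E_{\pi,\pi'}\E_0[\mathcal L_\pi\mathcal L_{\pi'}]$. Here $\pi$ and $\pi'$ are independent orders, and $\mathcal L_\pi$ is the product of the densities of the large blocks placed according to $\pi$. For $|e|\le2$, let $O_e$ count the pairs consisting of a triple of $\pi$ and a triple of $\pi'$ whose starting positions differ by $e$.

By \eqref{eq:pos}, the expected number of connected overlapping configurations of $v\ge3$ large blocks is $O(n^{v/2}n^{1-v})=o(1)$. The expected number of overlaps that involve a block of size at least four is also $o(1)$. Any $r$ specified overlaps between distinct triples, with specified shifts, have probability $(1+o(1))n^{-r}$. Factorial moments now show that the $O_e$ converge to independent Poisson variables of mean $\lambda^2$.

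When all overlaps are isolated pairs of triples,
\[
  \E_0[\mathcal L_\pi\mathcal L_{\pi'}]=\prod_e(1+c_e)^{O_e},
\]
where $c_e$ is the null covariance of $f$ with its shift by $e$. Grouping the monomials of \eqref{eq:triple} that are shifts of each other gives
\[
  \sum_ec_e=\Big(\sum_ia_i\Big)^2+(2a)^2+(2a)^2=8a^2 .
\]

In every case $\E_0[\mathcal L_\pi\mathcal L_{\pi'}]\le C^O$, where $O$ counts the large blocks of $\pi$ that meet a large block of $\pi'$. To see this, bound the densities of those blocks by a constant and integrate the remaining factors. Given $\pi'$, only $O(\sqrt n)$ starting positions cause such a meeting. Expanding $C^{2O}$ over subsets of blocks and applying \eqref{eq:pos} gives $\E C^{2O}\le(1+O(n^{-1/2}))^{O(\sqrt n)}=O(1)$. By uniform integrability,
\begin{equation}
  \E_0\mathcal L^2\to\exp(8a^2\lambda^2)=\exp(\mu_L^2). \label{eq:second}
\end{equation}

\subsubsection*{Limit of the likelihood ratio}

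Let
\[
  Z_n(y)=\frac1{\sqrt{2n}}\Big(\sum_iy_iy_{i+1}-\sum_iy_iy_{i+2}\Big).
\]
Under the null, $Z_n$ converges in law to a standard normal variable $Z$. Under the alternative, obtain a uniform word $y^0$ by resampling the signs in the large blocks, and compare the terms of $Z_n(y)$ and $Z_n(y^0)$. Only $o(\sqrt n)$ terms meet a block of size at least four, and on average $O(1)$ terms join two different triples. Given the order, the remaining changed terms have total mean $4aT$ by \eqref{eq:triple}. Their sum has variance $O(\sqrt n)$, since there are $O(\sqrt n)$ of them with a bounded range of dependence. So $Z_n$ converges in law to $Z+\mu_L$.

Together with \eqref{eq:second}, this shows that for every bounded continuous function $w$,
\[
  \E_0\big(\mathcal L-w(Z_n)\big)^2\to e^{\mu_L^2}-2\E w(Z+\mu_L)+\E w(Z)^2
  =\E\big(e^{\mu_LZ-\mu_L^2/2}-w(Z)\big)^2 .
\]
The right side can be made arbitrarily small by truncating the exponential. Hence $\mathcal L$ converges in law to $e^{\mu_LZ-\mu_L^2/2}$ under the null. The smallest total error of a test of the word is $\E_0\min\{1,\mathcal L\}$, which tends to $2\Phi(-\mu_L/2)$. Letting $L\to\infty$ proves Part 3. \qed

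\subsection{Lemma~\ref{lem:four} Proof: Part 4}

We use three standard results. The first two concern a Poisson process $\xi$ with intensity $\Gamma$~\cite[Theorems 4.1 and 18.7]{lp17}.
\begin{itemize}
\item \emph{Mecke formula}: $\E\sum_{z\in\xi}F(z,\xi)=\int\E F(z,\xi+\delta_z)\,\Gamma(dz)$.
\item \emph{Poincar\'e inequality}: $\Var F(\xi)\le\int\E\big(F(\xi+\delta_z)-F(\xi)\big)^2\,\Gamma(dz)$.
\item \emph{Martingale central limit theorem}~\cite{mcleish74}: if an array of uniformly bounded martingale differences $\xi_i$ has $\nu^{-1}\sum\xi_i^2\to\sigma^2$ in probability, then $\nu^{-1/2}\sum\xi_i$ converges in law to $N(0,\sigma^2)$.
\end{itemize}

\subsubsection*{Serial statistics}

Let $\mathcal F$ be a finite family of disjoint rows. Give each $A\in\mathcal F$ a \emph{nominal mass} $b_A$, with $\sum_Ab_A\le1$, and let $\varphi=(\mathbf 1_A-b_A)_{A\in\mathcal F}$. Sort the main sample so that $X_1<X_2<\cdots$. Put $y_i=\varphi(Y_i)$, with $y_i=0$ for indices outside the sample, and define
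\[
  S_1=\sum_i\langle y_i,y_{i+1}\rangle,\qquad S_2=\sum_i\langle y_i,y_{i+2}\rangle .
\]
Let $s(x)=\E[\varphi(Y)\mid X=x]$ on $[0,1]$, and $s=0$ elsewhere. Define
\[
  (Kf)(x)=\nu\int_x^\infty e^{-\nu(u-x)}f(u)\,du,\qquad g=Ks,\qquad h=g-Kg .
\]
Differentiation gives, almost everywhere,
\begin{equation}
  s=g-g'/\nu\qquad\text{and}\qquad s=(g+h)-h'/\nu. \label{eq:ode}
\end{equation}
The $A$-coordinates of $s$, $g$ and $Kg$ all lie in $[-b_A,1-b_A]$. Below, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, and $\delta_Uf$ is the increment of $f$ over an interval $U$.

\begin{lemma}
\label{lem:serial}
\hspace*{1em}
\begin{enumerate}
\item[(i)] $\E S_1=\nu\|g\|^2$, $\;\E(S_1-S_2)=2\nu\|h\|^2$, and $\|h\|\le\|g\|\le\|s\|$.
\item[(ii)] If $\mathcal F$ partitions the axis into $1/b$ rows of nominal mass $b$, then $\Var S_1\le C(\E S_1+\nu b)$.
\item[(iii)] Consider a sequence of laws and rows with fixed nominal masses and $\|g\|\to0$. Let $\sigma^2=\E\langle y,y'\rangle^2$, where $y,y'$ are independent values of $\varphi$ when each row has its nominal mass. After centering and division by $\sqrt\nu$, the statistics $S_1$ and $S_1-S_2$ converge in law to $N(0,\sigma^2)$ and $N(0,2\sigma^2)$, respectively.
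\end{enumerate}
\end{lemma}

\begin{proof}
Continue the Poisson process at rate $\nu$ beyond $x=1$, with $y_i=0$ there. The Mecke formula gives $\E S_r=\nu\langle s,K^rs\rangle$. The Fourier multiplier of $K$ is $z=\nu/(\nu-i\xi)$, which satisfies $\operatorname{Re}z=|z|^2$. Consequently $|1-z|^2=1-|z|^2$ and
\[
  \operatorname{Re}(z-z^2)=2|z|^2-2|z|^4=2|z-z^2|^2 .
\]
Plancherel's theorem now gives (i).

Either statistic has the form $\sum_i\langle w_i,y_{i+1}\rangle$, with $w_i=y_i$ or $w_i=y_i-y_{i-1}$. Given the first $i$ points, $y_{i+1}$ has mean $g(X_i)$. So the statistic equals $\mathcal M+R$, where
\[
  \mathcal M=\sum_i\langle w_i,y_{i+1}-g(X_i)\rangle,\qquad R=\sum_i\langle w_i,g(X_i)\rangle,
\]
and $\mathcal M$ is a martingale with bounded differences. Adding a point at $x$ changes $R$ by at most $C(|g(x)|+|g(x^+)|)$, where $x^+$ is the next point. The Poincar\'e inequality therefore gives
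\[
  \Var R\le C\nu\int\big(|g|^2+K|g|^2\big)\le C\nu\|g\|^2 .
\]

In the setting of (ii), each term $v=\langle y_i,y_{i+1}\rangle$ within the sample equals $1-b$ or $-b$, so $v^2\le v+2b$. Hence $\E\mathcal M^2\le\E S_1+2\nu b$, and (ii) follows.

For (iii), we have $\Var R=o(\nu)$. Given the first $i$ points, with $X_i\le1$, the law of the row of the next point is within $O(|g(X_i)|+e^{-\nu(1-X_i)})$ of the nominal law. These errors have expected sum $O(\nu\|g\|+1)=o(\nu)$. In the sum over $i$ of any bounded function of three consecutive rows, we may thus average the last row under the nominal law. The cost is a martingale of variance $O(\nu)$ and a term of expected size $o(\nu)$. Doing this three times shows that $\nu^{-1}\sum_i\langle w_i,y_{i+1}\rangle^2$ converges in probability to $\sigma^2$ or $2\sigma^2$. Subtracting $g(X_i)$ from $y_{i+1}$ does not affect this limit. The martingale central limit theorem then applies to $\mathcal M$.
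\end{proof}

For a grid $G$ and any row $A$, write
\[
  D_G(A)=\sum_{\text{columns }U}d\big(P(U\times A),\,|U||A|\big).
\]
This is subadditive in $A$, and its sum over the rows of $G$ is $I(P|_G)$. For a single row of nominal mass $b$, we have $\sigma=b(1-b)$, so the standardized mean of $S_1-S_2$ is
\[
  \mu_A=\frac{\sqrt{2\nu}\,\|h\|^2}{b(1-b)} .
\]
The next lemma bounds $D_G(A)$ in terms of $\mu_A$ and is the source of the sharp constant.

\begin{lemma}
\label{lem:cross}
Let $\mathcal F=\{A\}$ with a fixed nominal mass $b\in(0,1)$, and suppose $\|g\|^2=O(n^{-1/2})$. Let $G$ have $\ell\ge n^{1/2+c}$ columns. Put $\psi(b)=b^{2/3}(1-b)^{-1/3}\ln(1/b)$. Then
\begin{align}
  \frac1\nu\sum_U|\delta_Uh|&\le\Big(2\big(b(1-b)\big)^{2/3}\big(3\mu_A/\sqrt2\big)^{1/3}+o(1)\Big)\,\ell^{2/3}n^{-5/6}, \label{eq:osc}\\
  D_G(A)&\le\Big(\psi(b)\big(3\mu_A/\sqrt2\big)^{1/3}+o(1)\Big)\,\ell^{2/3}n^{-5/6}. \label{eq:row}
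\end{align}
\end{lemma}

\begin{proof}
Let $r=g+h$ and $\eta=1/\ln n$. Note that $\|r\|^2=O(n^{-1/2})$ and $\mu_A=O(1)$.

\textbf{Bound on the oscillation.}
Since $h'/\nu=r-s$ and $-b\le s\le1-b$, the positive and negative parts of $h'$ satisfy
\[
  (1-b)(h')_++b\,(h')_-\le\nu\big(b(1-b)+|r|\big).
\]
Multiply by $\chi(h)$, where $\chi(u)=\min\{u^2,\eta^2\}$, and integrate over $\mathbb R$. As $h$ vanishes at $\pm\infty$, we have $\int\chi(h)h'=0$. The left side thus integrates to $V/2$, where $V=\int\chi(h)|h'|$. Therefore
\[
  V\le2\nu\big(b(1-b)\|h\|^2+\eta\|h\|\|r\|\big)=\sqrt{2\nu}\,\big(b(1-b)\big)^2(\mu_A+o(1)).
\]
Let $\Psi(u)=\int_0^u\chi$, which is convex for $u\ge0$. The integral of $\chi$ over any interval of length $w$ is at least $2\Psi(w/2)$. With $\Sigma=\sum_U|\delta_Uh|$, Jensen's inequality gives
\[
  V\ge\sum_U2\Psi(|\delta_Uh|/2)\ge2\ell\,\Psi\big(\Sigma/(2\ell)\big).
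\]
Because $V/\ell=O(n^{-c})=o(\eta^3)$, the argument of $\Psi$ is below $\eta$, where $\Psi(u)=u^3/3$. Hence $\Sigma^3\le12\ell^2V$, which is \eqref{eq:osc}.

\textbf{Bound on the information.}
Replacing $|A|$ by $b$ in the second argument of $d$ increases $D_G(A)$ by $d(|A|,b)\ge0$. So $D_G(A)\le\sum_U|U|\,d(b+\bar s_U,b)$, where a bar denotes the average over $U$. For $-b\le u\le1-b$, convexity and \eqref{eq:d2} give
\[
  d(b+u,b)\le\min\{\vartheta(u),\,u^2/b\},\qquad
  \vartheta(u)=\Big(\frac{\ln(1/b)}{1-b}-1\Big)u_++u_- .
\]
By \eqref{eq:ode}, $\bar s_U=v_U+\bar r_U$ with $v_U=-\delta_Uh/(\nu|U|)$. If $|\bar r_U|\le\eta|v_U|$, then $\vartheta(\bar s_U)\le(1+\eta)\vartheta(v_U)$. Otherwise $|\bar s_U|\le2|\bar r_U|/\eta$. It follows that
\[
  D_G(A)\le\frac{1+\eta}\nu\sum_U\vartheta(-\delta_Uh)+\frac{4\|r\|^2}{b\eta^2}.
\]
The last term is $o(\ell^{2/3}n^{-5/6})$. The increments sum to $h(1)-h(0)=O(1)$, so their positive and negative parts each total $\Sigma/2+O(1)$. The sum on the right is therefore $\frac{\ln(1/b)}{1-b}\cdot\frac\Sigma2+O(1)$, and \eqref{eq:row} follows from \eqref{eq:osc}.
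\end{proof}

\subsubsection*{The serial test}

Let $\rho=B^{2/3}n^{-5/6}$, so that $\epsilon_n=t\rho$. Set
\[
  \gamma=(2\alpha-1)/8,\qquad J=\lfloor(1-\gamma)\log_2n\rfloor,\qquad j_0=\lceil42\log_2t\rceil .
\]
From here on $C$ is an absolute constant, while $O(\cdot)$ and $o(\cdot)$ may depend on $t$ and on the sequence $B$.

Take a side sample of $2^z-1$ points, where $m/2<2^z\le m$. For $0\le j\le J$, cut each axis at the order statistics whose ranks are multiples of $2^{z-j}$. This gives nested partitions into $2^j$ intervals \emph{of level $j$}, each with nominal mass $2^{-j}$. By Chernoff bounds, with probability $1-o(1)$ every such interval $A$ satisfies
\begin{equation}
  \big||A|-2^{-j}\big|\le\sqrt{2^{-j}/n}\,\ln^2n=o(2^{-j}). \label{eq:equi}
\end{equation}
We condition on a side sample with this property.

Next take a Poisson$(m)$ sample from $P$. Also take a Poisson$(m)$ sample from the product of its marginals, by joining the $x$-coordinate of one data point to the $y$-coordinate of another. On the grid with columns of level $i$ and rows of level $j$, let $N$ and $N'$ be the two counts in a cell, and let $Z_{ij}=\sum\big((N-N')^2-N-N'\big)$. The test rejects if, in either orientation,
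\begin{enumerate}
\item[(T1)] $Z_{ij}>m2^{-(i+j)/2}\ln^2n$ for some $0\le i,j\le J$, or
\item[(T2)] $S_1>jt^3\sqrt{\nu2^{-j}}$ for the family of all rows of some level $1\le j\le J$, or
\item[(T3)] $S_1-S_2>\frac\mu2\sqrt{2\nu}\,b(1-b)$ for a single row that is a union of consecutive rows of level $j_0$ and has total nominal mass $b\in(0,1)$.
\end{enumerate}
Rule (T3) determines the constant. The other two rules exclude witnesses with many rows and control the error from rounding rows to level $j_0$.

Let $\Delta_{ij}$ be the vector of differences $P(U\times A)-|U||A|$ on the grid of $Z_{ij}$. Write $w=m\|\Delta_{ij}\|_2$ and $v=m2^{-(i+j)/2}\ge1$. For Poisson counts with means $\lambda$ and $\lambda'$, a term of $Z_{ij}$ has mean $(\lambda-\lambda')^2$ and variance $4(\lambda-\lambda')^2(\lambda+\lambda')+2(\lambda+\lambda')^2$. By \eqref{eq:equi}, the vector of sums $\lambda+\lambda'$ has Euclidean norm at most $w+4v$. Hence
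\begin{equation}
  \E Z_{ij}=w^2,\qquad\Var Z_{ij}\le4w^2(w+4v)+2(w+4v)^2. \label{eq:coll}
\end{equation}

\subsubsection*{Bound on the error under independence}

Here $w=0$, so \eqref{eq:coll} and a union bound give (T1) probability $O(\ln^{-2}n)$. For the families in (T2) and (T3), \eqref{eq:equi} gives $\|s\|^2=O(\ln^4n/n)$. By Lemma~\ref{lem:serial}(i), their means are $O(\ln^4n)$, which is negligible beside the thresholds.

By Lemma~\ref{lem:serial}(ii), level $j$ triggers (T2) with probability at most $C/j^2$. By part (iii), with $\sigma^2\le2^{-j}$, this probability has upper limit at most $\Phi(-jt^3)$ for fixed $j$. Dominated convergence shows that (T2) has probability at most $Ce^{-t^6/2}+o(1)$.

Rule (T3) involves at most $2\cdot4^{j_0}$ rows, and each triggers it with probability tending to $\Phi(-\mu/2)$. The total is at most $t^Ce^{-\mu^2/8}+o(1)$.

\subsubsection*{Bound on the error under dependence}

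Take any sequence of laws with $\micB\ge t\rho$, with witnesses $G$, and any side samples satisfying \eqref{eq:equi}. To bound the upper limit of the acceptance probability, we may pass to subsequences freely.

If some $Z_{ij}$ has mean at least twice its threshold, then \eqref{eq:coll} shows that the test rejects with probability tending to $1$.

Suppose next that some statistic in (T2) has mean at least twice its threshold. If $\E S_1/\sqrt{\nu2^{-j}}\to\infty$, then Lemma~\ref{lem:serial}(ii) again gives rejection with probability tending to $1$. If this ratio stays bounded, then $j$ is bounded and $\|g\|\to0$. Along a subsequence with $j$ fixed, Lemma~\ref{lem:serial}(iii) bounds the acceptance probability by $\Phi(-t^3)+o(1)$.

It remains to treat the case in which, for all $i$ and $j$,
\begin{equation}
  \|\Delta_{ij}\|_2^2\le2^{-(i+j)/2}\,n^{-1+o(1)},\qquad
  \|g^{(j)}\|^2\le2jt^3\sqrt{2^{-j}/\nu}, \label{eq:cert}
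\end{equation}
where $g^{(j)}$ belongs to the family of all rows of level $j$. We show that some row in (T3) then has $\mu_A$ nearly as large as $\mu$.

Split each row and each column of $G$ into the maximal intervals of level at most $J$ that it contains, and a remainder. There are at most two intervals of each level. The remainder consists of at most two \emph{slivers}, each of length $O(n^{\gamma-1})$.

\textbf{Bound for row slivers.}
Every row satisfies $D_G(A)\le|A|\ln(1/|A|)$. Since $k\le\sqrt B$ and $\gamma<(1+\alpha)/6$, the row slivers contribute $O(\sqrt B\,n^{\gamma-1}\ln n)=o(\rho)$ in total.

\textbf{Bound for row pieces of level $j$.}
We claim that for $j\ge1$ the at most $2k$ pieces of level $j$ satisfy
\begin{equation}
  \sum_AD_G(A)\le\big(Ct\,j^{4/3}2^{-j/6}+n^{-c}\big)\rho, \label{eq:level}
\end{equation}
where $c>0$ depends only on $\alpha$. A piece of level $0$ is the whole axis and contributes nothing. To prove the claim, split the columns as above, which can only increase the left side.

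The column pieces of level $i$ give at most $4B$ cells, each with $|U||A|\asymp2^{-i-j}$. By \eqref{eq:d2}, H\"older's inequality and \eqref{eq:cert}, they contribute at most
\[
  C\,2^{(i+j)/3}B^{1/3}\|\Delta_{ij}\|_2^{4/3}\le B^{1/3}n^{-2/3+o(1)}=n^{-(2\alpha-1)/6+o(1)}\rho .
\]
The same bound holds after summing over $i$.

The column slivers also give at most $4B$ cells. In each, $P(U\times A)/(|U||A|)\le1/|A|$, so \eqref{eq:d1} bounds its contribution by $Cj\,\big|P(U\times A)-|U||A|\big|$. By \eqref{eq:ode},
\[
  P(U\times A)-|U||A|=\int_U\big(g_A^{(j)}+2^{-j}-|A|\big)-\frac{\delta_Ug_A^{(j)}}\nu .
\]
By Cauchy--Schwarz, \eqref{eq:equi} and \eqref{eq:cert}, the integrals have total absolute value at most
\[
  (Bn^{\gamma-1})^{1/2}\,n^{-1/4+o(1)}=n^{-(2\alpha-1)/48+o(1)}\rho .
\]
For the increments, each coordinate $f=g^{(j)}_A$ has $|f'|\le\nu$, so $|\delta_Uf|^3\le12\int_Uf^2|f'|\le12\nu\int_Uf^2$. H\"older's inequality and \eqref{eq:cert} then give
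\[
  \frac1\nu\sum_{U,A}\big|\delta_Ug^{(j)}_A\big|\le(4B)^{2/3}\big(12\|g^{(j)}\|^2/\nu^2\big)^{1/3}\le Ct\,j^{1/3}2^{-j/6}\rho .
\]
This proves \eqref{eq:level}.

\textbf{Bound on the number of rows.}
Summing \eqref{eq:level} over $j$ and adding the row slivers gives $I(P|_G)\le(Ct+o(1))\rho$. A witness has $I(P|_G)\ge(t-o(1))\rho\ln k$. So for large $n$, the number $k$ is at most an absolute constant.

\textbf{Final bound.}
In each row of $G$, merge the pieces of level at most $j_0$ into one interval, its \emph{core}. By \eqref{eq:level} and the choice of $j_0$, everything outside the cores contributes at most $(Ct^{-5}+o(1))\rho$.

A core that is empty or is the whole axis contributes nothing. Every other core is a row in (T3). Its function $g$ is a sum of at most $2^{j_0}$ coordinates of $g^{(j_0)}$, so $\|g\|^2=O(n^{-1/2})$ and Lemma~\ref{lem:cross} applies. Let $b_1,\dots,b_k$ be the nominal masses of the cores, and let $\mu^*$ be the largest of their values $\mu_A$. With $\psi(0)=\psi(1)=0$ and $\ell\le B/k$, we obtain
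\begin{equation}
  t\ln k\le\big(3\mu^*/\sqrt2\big)^{1/3}\,k^{-2/3}\sum_{i=1}^k\psi(b_i)+Ct^{-5}+o(1). \label{eq:final}
\end{equation}

The function $\psi$ is concave. Indeed,
\[
  \psi(b)=\big(\sqrt b\,\ln(1/b)\big)^{2/3}\Big(\int_0^1\frac{b\,du}{u+(1-u)b}\Big)^{1/3}
\]
is a weighted geometric mean of two nonnegative concave functions on $(0,1)$. The average of the $b_i$ lies between $1/k-2^{-j_0}$ and $1/k$. As $k$ is bounded and $t\ge t_0$, Jensen's inequality gives
\[
  k^{-2/3}\sum_i\psi(b_i)\le k^{1/3}\psi(1/k)+C2^{-j_0}
  =\frac{\ln k}{(k-1)^{1/3}}+C2^{-j_0}\le\ln k+Ct^{-6}.
\]
Substituting into \eqref{eq:final} yields $\mu^*\ge\mu-Ct^{-3}-o(1)$. Pass to a subsequence on which the maximizing core has a fixed nominal mass. By Lemma~\ref{lem:serial}(iii), rule (T3) fails to reject with probability at most
\[
  \Phi(-\mu/2+Ct^{-3})+o(1)\le Ce^{-\mu^2/8}+o(1).
\]
This proves Part 4. \qed

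\subsection{Corollary~\ref{cor:two} Proof}

Let $\epsilon=t\ell^{2/3}n^{-5/6}$ and $\mu_0=\sqrt2\,t^3/96$. Regard the draw as $X$ and the coin as $Y$.

For the lower bound, use the construction of Part 3 with $B=2\ell$ and blocks of total length $\epsilon/2$. The two conditional laws of $X$ are then at $\mathcal A_\ell$ distance $\epsilon$. The parameter $t^3$ of Part 3 becomes $t^3/32$, so the error is at least $2\Phi(-\mu_0/2)-o(1)$.

For the upper bound, the two values of the coin are rows of exact mass $1/2$. Fix a large constant $z$. Reject if $S_1>z\sqrt{\nu/2}$ for the family of both rows, or if (T3) holds for one fixed row $A$ with $\mu_0$ in place of $\mu$. By Lemma~\ref{lem:serial}(iii), the null error is at most $\Phi(-z)+\Phi(-\mu_0/2)+o(1)$.

Under an alternative, if the first statistic has mean at least twice its threshold, the argument for (T2) bounds the error by $\Phi(-z)+o(1)$. Otherwise $\|g\|^2=O(n^{-1/2})$ for the row $A$. For any partition into $\ell$ intervals, \eqref{eq:ode} gives
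\[
  \sum_U|p(U)-q(U)|=4\sum_U\Big|\int_Us\Big|\le\frac4\nu\sum_U|\delta_Uh|+4\|g+h\| .
\]
The last term is $O(n^{-1/4})$, which is $o(\epsilon)$ because $\alpha>7/8$. Now \eqref{eq:osc} gives $t^3\le96\mu_A/\sqrt2+o(1)$, that is, $\mu_A\ge\mu_0-o(1)$. So the error is at most $\Phi(-\mu_0/2)+o(1)$. Letting $z\to\infty$ completes the proof. \qed

\section{Conclusion}

Theorem~\ref{thm:main} identifies the weakest value of $\micB$ that $n$ points can reveal, for budgets $\Theta(n^\alpha)$ with $0<\alpha<5/4$ and $\alpha\ne1/2$. The exponent $1/2$ appeared in~\cite{lj21} as the limit of a proof technique. For detection it marks a true change in the hardest alternatives, from isolated holes to rapid oscillations. Our results concern testing, and they make no claim about the consistency question left open in~\cite{lj21}.

Two cases remain unresolved here. We do not treat the critical budget $B=\Theta(\sqrt n)$, where the oscillating blocks hold a constant number of points on average. For $1/2<\alpha<5/4$, we determine the limiting error only up to a power of $t$. Removing that factor would require accounting exactly for the unknown orientation and row boundaries, which are absent from Corollary~\ref{cor:two}.

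\end{document}
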